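# Which priors stay consistent when a Markov chain is partially observed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of the transition matrix of a Markov chain on a countably infinite set, observed through known noise. The rows receive Dirichlet or Pitman–Yor priors with a common base measure, which is either fixed or random. With complete data, all four resulting priors are consistent at every irreducible positive recurrent matrix. We show that exactly one of them keeps this property under partial observation. The hierarchical Pitman–Yor prior is consistent at every such matrix and for every identifying emission kernel, with no Kullback–Leibler, entropy, moment or mixing condition. Each of the other three, including the hierarchical Dirichlet prior, can be made inconsistent by noise that is known, invertible and arbitrarily weak.

## 1. Introduction

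Let $(X_k)_{k\ge0}$ be a Markov chain on $\mathbb N=\{0,1,\dots\}$ with an unknown transition matrix $\theta_\star$. We observe $Y_1,Y_2,\dots$, which are conditionally independent given the chain, with known densities $g(X_k,\cdot)$. A count series recorded with error is a typical example. A prior $\lambda$ on the set $\Theta$ of all stochastic matrices yields a posterior $\lambda\langle Y_{1:n}\rangle$, which is *consistent* if

$$
\lambda\langle Y_{1:n}\rangle\Longrightarrow\delta_{\theta_\star}\quad\text{almost surely.}\tag{1}
$$

Douc, Olsson and Roueff [7] prove (1) for a wide class of partially observed Markov models. Their main condition on the prior concerns only the complete data $(X_k,Y_k)$, and their Lemma 8 carries it over to the observations. A complete-data *hypothesis* thus survives when the states are hidden. We ask whether the complete-data *conclusion* does. If a prior is consistent everywhere when the chain is seen, does it remain so when the chain is hidden? If not, is there a prior that remains consistent whatever the noise?

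We settle both questions for the standard nonparametric priors, whose rows are Dirichlet or Pitman–Yor processes with a common base measure. All are consistent with complete data. Under partial observation the outcome is as follows.

| | Fixed base measure | Random base measure |
|---|---|---|
| **Dirichlet rows** | can be inconsistent | can be inconsistent |
| **Pitman–Yor rows, positive discount** | can be inconsistent | always consistent |

### 1.1. Previous work

Consistency results for hidden Markov models follow the method of Schwartz [20], developed in [1, 2]. Gassiat and Rousseau [11] treat a finite, unknown number of states. Vernet [23] treats finitely many states with nonparametric emissions and transition probabilities bounded below. The theorems of [7] allow general state spaces. They assume consistency of approximate maximum likelihood estimators and, on a non-compact parameter space, a tightness condition. All these results need prior mass in Kullback–Leibler neighborhoods of the truth. On our parameter space no prior meets the condition of [7] everywhere (Section 3.2).

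For directly observed i.i.d. data, tail-free priors such as the Dirichlet process are consistent everywhere [8]. Kleijn [14] gives a general framework that includes this case. Everywhere consistency is fragile. It is exceptional in the sense of category [9], it can be lost by mixing priors [10], and Pruitt [19] showed that the Dirichlet process can fail under bivariate censoring.

Hierarchical Dirichlet priors for transition matrices were introduced in [3, 22] and their Pitman–Yor versions in [4, 21]; see [16] for recent developments. We know of no earlier theorem giving consistency at every positive recurrent matrix of a hidden infinite chain. The known comparison between the two processes goes against the positive discount, which causes inconsistency at continuous distributions [12, 13]. In our problem the positive discount is what secures consistency.

### 1.2. Our approach

Without Kullback–Leibler support, a few outlying observations can make the marginal likelihood superexponentially smaller than the true likelihood. We therefore condition on a small fraction of the observations and compare the two likelihoods only on the rest. This separation of bulk and tail is borrowed from the theory of tail-free priors.

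The Markov structure creates a new obstacle. To explain an outlier, the imputed hidden path must reach a rare state. If the prior makes a direct jump expensive, the posterior prefers a long detour, and misreads ordinary observations along the way. This happens in two ways.

- With a fixed base measure, each new transition into a rare state pays for its rarity again. The posterior therefore reuses an old route, even a long one.
- With Dirichlet rows, giving one state $j$ distinct successors costs about $1/j!$. The posterior therefore moves from one rare state to the next without returning to the common ones.

For the hierarchical Pitman–Yor prior we show that no detour is worth its cost. The outlying stretches of the true chain are exchangeable. After averaging over their order, the weight of all detours together is bounded by that of direct jumps from a single state, up to a small exponential factor.

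Section 2 states the results and Section 3 gives examples. Section 4 develops the conditioning argument for a general prior. Section 5 contains the proofs of the main results, and Section 6 concludes.

## 2. Hidden countable Markov chains

### 2.1. Setting

Give $\Theta$ the topology of entrywise convergence. For $x\in\mathbb N$, let $g(x,\cdot)$ be a probability density with respect to a $\sigma$-finite measure $\nu$ on a measurable space $\mathsf Y$, and set $Gf(x)=\int f(y)g(x,y)\,\nu(dy)$. Write $\mathbb P^\theta_\eta$ for the law of the model with matrix $\theta$ and $X_0\sim\eta$.

The data follow $\mathbb P=\mathbb P^{\theta_\star}_{\eta_\star}$. As in [7], the likelihood is computed with an initial law $\eta$ that may differ from $\eta_\star$. Put

$$
m(x_{0:n})=\eta(x_0)\int\prod_{k=1}^n\theta(x_{k-1},x_k)\,\lambda(d\theta),\qquad
p(y_{1:n})=\sum_{x_{0:n}}m(x_{0:n})\prod_{k=1}^n g(x_k,y_k).
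$$

The joint posterior of the matrix and the hidden path is

$$
\Pi_n(d\theta,x_{0:n})=\frac{\eta(x_0)}{p(Y_{1:n})}\prod_{k=1}^n\theta(x_{k-1},x_k)g(x_k,Y_k)\;\lambda(d\theta),
$$

and $\lambda\langle Y_{1:n}\rangle$ is its first marginal. We use two assumptions.

**(H1)** The matrix $\theta_\star$ is irreducible and positive recurrent.

**(H2)** There is a countable family $\mathcal H$ of bounded measurable functions on $\mathsf Y$ with the following property. If $\mu,\mu_1,\mu_2,\dots$ are probabilities on $\mathbb N$ and $\mu_jGf\to\mu Gf$ for all $f\in\mathcal H$, then $\mu_j\to\mu$.

Assumption (H2) is what we mean by an identifying kernel: the law of one observation determines the law of the state, continuously. Under (H1), let $\pi_\star$ be the stationary law and set

$$
\rho_\star(x,s)=\pi_\star(x)\theta_\star(x,s),\qquad
\hat\rho_n(x_{0:n})=\frac1n\sum_{k=1}^n\delta_{(x_{k-1},x_k)}.
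$$

**The priors.** Let $0\le\sigma<1$, let $\alpha>0$ and let $\beta$ be a probability on $\mathbb N$. The Pitman–Yor law $\mathrm{PY}(\sigma,\alpha,\beta)$ is the law of a random probability whose successive draws obey the Chinese restaurant rule [17, 18]. Suppose that $t$ draws have been seated at $j$ tables. The next draw

- joins a given table of size $u$, and copies its value, with probability $(u-\sigma)/(\alpha+t)$;
- opens a new table, with a value drawn from $\beta$, with probability $(\alpha+j\sigma)/(\alpha+t)$.

The case $\sigma=0$ is the Dirichlet process.

Under our priors the rows $\theta(x,\cdot)$ are i.i.d. $\mathrm{PY}(\sigma,\alpha,\beta)$ given $\beta$, so each state has its own restaurant. Fix a probability $\beta_0$ charging every point of $\mathbb N$. The prior is *flat* if $\beta=\beta_0$. It is *hierarchical* if $\beta\sim\mathrm{PY}(\sigma_0,\alpha_0,\beta_0)$ for some $0\le\sigma_0<1$ and $\alpha_0>0$.

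### 2.2. Main results

With complete data the choice among these priors does not matter, as tail-free theory would suggest.

**Proposition 1.** *Assume (H1) and let $Y_k=X_k$. Then (1) holds for each of the priors above and all $\eta,\eta_\star$.*

**Theorem 2.** *Let the prior be hierarchical with $\sigma>0$, and assume (H1–2). Then (1) holds for all $\eta,\eta_\star$. Moreover, almost surely, the law of $\hat\rho_n$ under $\Pi_n$ converges weakly to $\delta_{\rho_\star}$.*

**Theorem 3.** *Suppose that the prior is flat or that $\sigma=0$. Let $\eta=\delta_0$ and $0<\varepsilon<1/2$. There are stochastic matrices $g$ and $\theta_\star$ on $\mathbb N$, both with positive entries, such that:*

1. *$g(x,x)\ge1-\varepsilon$ for all $x$, and (H1–2) hold;*
2. *$\theta_\star$ belongs to the open set $\Theta_0=\{\theta:1/4<\theta(0,0)<3/4\}$;*
3. *for every $\eta_\star$, $\ \liminf_n\lambda\langle Y_{1:n}\rangle(\Theta_0)=0$ almost surely.*

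*If the prior is flat, $\theta_\star$ can be taken uniformly ergodic.*

Theorem 2 applies to the models of Theorem 3. The failure is therefore due to the prior alone.

## 3. Examples

### 3.1. Identifying emission kernels

Suppose that $\mathsf Y$ is Polish, that $\mu\mapsto\mu G$ is injective on probabilities, and that $G1_K(x)\to0$ as $x\to\infty$ for every compact $K$. Then (H2) holds with any countable convergence-determining family. Indeed, tightness of $(\mu_jG)$ forces tightness of $(\mu_j)$, and injectivity identifies the limit points. This covers Poisson observations with mean $X_k$, binomial thinning, and additive noise with a nonvanishing characteristic function.

If $\mathsf Y=\mathbb N$ and $g(x,x)\ge1-\varepsilon>1/2$, then $\|\xi G\|_1\ge(1-2\varepsilon)\|\xi\|_1$ for every finite signed measure $\xi$. By Scheffé's lemma, (H2) holds with the indicators of points.

### 3.2. Matrices outside the Kullback–Leibler support

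Condition (B4) of [7] asks the prior to charge every set $\{\theta:\Delta(\theta_\star,\theta)\le\delta\}$, $\delta>0$. In our model,

$$
\Delta(\theta_\star,\theta)=\sum_x\pi_\star(x)\,\mathrm{KL}\big(\theta_\star(x,\cdot)\,\|\,\theta(x,\cdot)\big).
$$

Given any probability $\lambda$ on $\Theta$, choose distinct $x_1,x_2,\dots$ with $\lambda\{\theta(0,x_j)>e^{-4^j}\}\le2^{-j}$. Let all rows of $\theta_\star$ equal one positive law with mass at least $2^{-j-1}$ at $x_j$. By Borel–Cantelli, $\Delta(\theta_\star,\theta)=\infty$ for $\lambda$-almost every $\theta$. Theorem 2 still applies to this $\theta_\star$.

The alternative condition (C3) of [7] does not hold here either. The quantity it requires to be small is at least the stationary mutual information of $X_1$ and $Y_1$, which is positive under (H1–2).

## 4. A general approach: conditional merging

In this section $\lambda$ is any probability on $\Theta$ such that $m(x_{0:n})>0$ whenever $\eta(x_0)>0$. For $B\subset\{1,\dots,n\}$, the prior predictive density of $Y_B$ is

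$$
p_B(y_B)=\sum_{x_{0:n}}m(x_{0:n})\prod_{k\in B}g(x_k,y_k).
$$

Almost surely, $0<p_B(Y_B)<\infty$. For a random set $B_n$, let $S_n=\{1,\dots,n\}\setminus B_n$, and let $q_n$ be the conditional density of $Y_{S_n}$ given $(B_n,Y_{B_n})$ under $\mathbb P$.

**(M)** For every $\delta>0$ there are random sets $B_n$ such that, almost surely, for all large $n$,

$$
|B_n|\le\delta n\qquad\text{and}\qquad p(Y_{1:n})\ge e^{-\delta n}\,p_{B_n}(Y_{B_n})\,q_n(Y_{S_n}).
$$

The sets may depend on the true hidden path. With $B_n=\emptyset$ this is the merging property of [1], which [7] derives from (B4).

**Proposition 4.** *Under (H1–2) and (M), the law of $\hat\rho_n$ under $\Pi_n$ converges weakly to $\delta_{\rho_\star}$, almost surely.*

*Proof.* Take $f,f'\in\mathcal H\cup\{1\}$, scaled to be bounded by one, and put $\phi=f\otimes f'$ and $\bar\phi=Gf\otimes Gf'$. Fix $\epsilon\in(0,1)$, use (M) with $\delta<\epsilon^2/16$, and write $B,S$ for $B_n,S_n$. Let $E$ be the set of pairs $(x_{0:n},y_S)$ such that

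$$
\Big|\sum_{k:\;k-1,k\in S}\big(\phi(y_{k-1},y_k)-\bar\phi(x_{k-1},x_k)\big)\Big|>\epsilon n.
$$

Changing one $y_k$ changes the sum by at most $4$. The bounded differences inequality gives, for every path,

$$
\int 1_E(x_{0:n},y_S)\prod_{k\in S}g(x_k,y_k)\,\nu(dy_k)\le2e^{-\epsilon^2n/8}.
$$

Hence $R_n=\sum_{x_{0:n}}m(x_{0:n})1_E(x_{0:n},Y_S)\prod_{k=1}^ng(x_k,Y_k)$ satisfies

$$
\mathbb E\left[\frac{R_n}{p_B(Y_B)\,q_n(Y_S)}\,\middle|\,B,Y_B\right]\le2e^{-\epsilon^2n/8}.
$$

By Markov's inequality and Borel–Cantelli, this ratio is eventually at most $e^{-\epsilon^2n/16}$. By (M), the posterior probability $R_n/p(Y_{1:n})$ of $E$ tends to zero. Outside $E$,

$$
\Big|\hat\rho_n\bar\phi-\frac1n\sum_{k=2}^n\phi(Y_{k-1},Y_k)\Big|\le\epsilon+4\delta+\frac2n,
$$

and the average converges to $\rho_\star\bar\phi$ by (H1). So $\hat\rho_n\bar\phi\to\rho_\star\bar\phi$ in posterior probability, almost surely, for all the countably many $\phi$. By Lemma 10 in the appendix, every neighborhood of $\rho_\star$ contains one defined by finitely many of these functionals. ∎

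## 5. Proof of main results

### 5.1. Preliminaries

Write $\mathrm E$ for the prior expectation over $(\beta,\theta)$. For finitely supported $T:\mathbb N^2\to\mathbb N$, set

$$
\theta[T]=\prod_{x,s}\theta(x,s)^{T(x,s)},\qquad T_x=\sum_sT(x,s),\qquad |T|=\sum_xT_x.
$$

Call $s$ a *target* of $T$ if $T(x,s)>0$ for some $x$. Define $\beta[v]$ and $|v|$ similarly for $v:\mathbb N\to\mathbb N$. The array of transition counts of a word $w$ is $N(w)$.

Let $A$ be an integer at least $\alpha$ and, in the hierarchical case, at least $\alpha_0$. We will often use the bound

$$
\binom{a+u}{u}\le\delta^{-a}(1-\delta)^{-u},\qquad 0<\delta<1.\tag{2}
$$

**Lemma 5.** *There is $c\in(0,1]$, depending only on $(\sigma,\alpha)$, such that the following hold.*

*(a) For all $T,U$,*

$$
\mathrm E\big(\theta[T+U]\mid\beta\big)\ge\mathrm E\big(\theta[T]\mid\beta\big)\prod_{x:\,U_x>0}\frac{\prod_sU(x,s)!}{U_x!\,\binom{A+T_x+U_x}{U_x}}\ \prod_{(x,s):\,U(x,s)>0}\frac{c\,\beta(s)}{U(x,s)^2}.
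$$

*If $\sigma>0$, the right side may be multiplied by $\prod_xj_x!$, where $j_x=\#\{s:U(x,s)>0\}$.*

*(b) $\mathrm E(\theta[T]\mid\beta)$ is a polynomial in $\beta$ with nonnegative coefficients and degree at most $|T|$. Each monomial contains $\beta(s)$ for every target $s$ of $T$.*

*(c) In the hierarchical case,*

$$
\mathrm E\big(\beta[v]\beta(s)\big)\ge\frac{\alpha_0\beta_0(s)+(1-\sigma_0)v(s)}{A+|v|}\,\mathrm E\,\beta[v].
$$

*Proof.* The moment $\mathrm E(\theta[T]\mid\beta)$ is the probability of a prescribed list of draws with counts $T$. Summing over seatings gives (b).

For (a), condition on these draws and their seating. Require the further draws $U$ to occupy one new table for each pair $(x,s)$ with $U(x,s)>0$. The contributions in restaurant $x$ are as follows.

- The denominators multiply to at most $U_x!\binom{A+T_x+U_x}{U_x}$.
- The openings contribute at least $\prod_{i=0}^{j_x-1}(\alpha+i\sigma)$. This is at least $\alpha^{j_x}$, and also at least $\min(\alpha,\sigma)^{j_x}j_x!$.
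- A new table with value $s$ and final size $u$ contributes $\beta(s)\prod_{i=1}^{u-1}(i-\sigma)\ge\beta(s)(1-\sigma)u!/u^2$.

Multiplying these bounds gives (a). Finally, (c) follows from the restaurant rule for $\beta$, applied given any seating of the draws $v$. ∎

In particular, our priors satisfy the positivity requirement of Section 4.

### 5.2. Proof of Proposition 1

We prove a stronger statement about arbitrary paths. Let $\lambda_x$ be the probability proportional to $\theta[N(x)]\,\lambda(d\theta)$. Under $\Pi_n$, this is the conditional law of $\theta$ given the path $x$.

**Lemma 6.** *Assume (H1), and take any of our priors. If $x^{(n)}\in\mathbb N^{n+1}$ and $\hat\rho_n(x^{(n)})\to\rho_\star$ along a sequence $n\to\infty$, then $\lambda_{x^{(n)}}\Longrightarrow\delta_{\theta_\star}$ along that sequence.*

*Proof.* Fix states $x,s$ and numbers $\epsilon,\delta\in(0,1)$. Choose a finite set $F\ni s$ with $\theta_\star(x,F)>1/(1+\delta)$. Write $N(x^{(n)})=T+U$, where $U$ is the restriction to $\{x\}\times F$. Let $u=|U|$ and $M=u!/\prod_{s'}U(x,s')!$.

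Then $u/n$ has a positive limit, and $T_x\le\delta u$ for large $n$. Lemma 5 and (2) give

$$
\mathrm E\,\theta[T+U]\ge n^{-C}M^{-1}\delta^{\delta u}(1-\delta)^u\,\mathrm E\,\theta[T],
$$

with $C$ independent of $n$.

On the other hand, $M\theta[U]$ is a multinomial probability. By Hoeffding's inequality it is at most $e^{-2\epsilon^2u}$ on the set $\{|\theta(x,s)-U(x,s)/u|>\epsilon\}$. If $\delta$ is small relative to $\epsilon$, the $\lambda_{x^{(n)}}$-mass of this set therefore tends to zero. The limit of $U(x,s)/u$ is within $\delta$ of $\theta_\star(x,s)$, which proves the lemma. ∎

If $Y_k=X_k$, the imputed path agrees with the true one after time $0$. Proposition 1 then follows from Lemma 6 and the ergodic theorem.

### 5.3. Proof of Theorem 2

By Proposition 4 and Lemma 6, it is enough to verify (M).

**The outlying blocks.** Fix a state $z$ with $\theta_\star(0,z)>0$, and fix $\delta\in(0,1/4)$. Let $\tau_1<\tau_2<\cdots$ be the times $k$ at which $(X_{k-1},X_k)=(0,z)$. The *cycles* $X_{\tau_j:\tau_{j+1}-1}$ are i.i.d. words of finite mean length. They begin with $z$ and end with $0$.

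Choose a finite set $\mathcal E$ of cycle words such that the long-run fraction of time spent in other cycles is less than $\delta$. Let $F$ be the set of letters occurring in $\mathcal E$. Let $S$ be the union of the time intervals of the cycles in $\mathcal E$ with $\tau_{j+1}\le n$, and put $B=\{1,\dots,n\}\setminus S$.

Since $0,n\notin S$, the set $\{0,\dots,n\}$ splits into consecutive nonempty intervals

$$
I_0,J_1,I_1,\dots,J_b,I_b,\qquad S=J_1\cup\dots\cup J_b.
$$

Put $\ell_i=|J_i|$ and $t=|B|+1$. Almost surely, $1\le b<t\le\delta n$ for large $n$.

We write $a\gtrsim a'$ if $a\ge e^{-Cn\delta\log(1/\delta)}a'$ for large $n$, where $C$ depends only on the prior and on $z$. This notation absorbs any fixed power of $n$, even one depending on $F$ and $\delta$.

Let $\Gamma_i$ be the set of concatenations of words of $\mathcal E$ with total length $\ell_i$, and set

$$
Z=\prod_{i=1}^b\sum_{\gamma\in\Gamma_i}\theta_\star[N(\gamma)].
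$$

Every transition between two consecutive intervals is $0\to z$. Given $B$, the blocks are therefore independent, and

$$
q_n(Y_S)=\frac1Z\sum_{\gamma_1\in\Gamma_1,\dots,\gamma_b\in\Gamma_b}\ \prod_{i=1}^b\theta_\star[N(\gamma_i)]\prod_{k\in S}g(\gamma(k),Y_k),\tag{3}
$$

where $\gamma(k)$ is the letter placed at time $k$.

By the Markov property, each possible value of $B$ has probability at most the corresponding value of $Z$. Hence $\mathbb E[\delta^{|B|}(1-\delta)^{n-|B|}/Z]\le1$. Markov's inequality and Borel–Cantelli give

$$
Z\gtrsim1\quad\text{almost surely.}\tag{4}
$$

**A symmetric weight.** Consider arbitrary nonempty words $w=(w_0,\dots,w_b)$ over $\mathbb N$, viewed as candidate hidden states on the outlying blocks. Let $s_i$ and $e_i$ be the first and last letters of $w_i$. Define

$$
T=\sum_{i=0}^bN(w_i),\qquad n_s=\#\{i\ge1:s_i=s\},\qquad D=\{s:n_s>0,\ s\text{ is not a target of }T\},
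$$

and

$$
\Psi(w)=\eta(s_0)\,\frac{\prod_sn_s!}{b!}\;n^{|D|}\;\mathrm E\Big(\theta[T]\prod_{s\in D}\beta(s)\Big).
$$

This weight is symmetric in $w_1,\dots,w_b$. The prior probability of seeing these words separated by gaps of lengths $\ell_i$ is

$$
m_\ell(w)=\eta(s_0)\,\mathrm E\Big(\theta[T]\prod_{i=1}^b\theta^{\ell_i+1}(e_{i-1},s_i)\Big),
$$

where $\theta^{\ell}$ denotes a matrix power. The next two lemmas show that $\Psi$ bounds all detours on average and is nearly attained by direct jumps.

**Lemma 7.** *For a permutation $\varsigma$ of $\{1,\dots,b\}$, put $w^\varsigma=(w_0,w_{\varsigma(1)},\dots,w_{\varsigma(b)})$. Then*

$$
\frac1{b!}\sum_\varsigma m_\ell(w^\varsigma)\le\Psi(w).
$$

*Proof.* We use a stack construction of the kind found in [6, 24]. Sort the indices $1,\dots,b$ into piles according to $s_i$, and fix an order within each pile. There are $\prod_sn_s!$ such orderings, and each permutation respects exactly one.

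For a fixed ordering, draw $(\beta,\theta)$ from the prior tilted by $\theta[T]$. Start at $e_0$ and make $\ell_1+1$ steps according to $\theta$. Stop if the pile at the current state is empty. Otherwise remove its top index $i$, move to $e_i$, make $\ell_2+1$ steps, and continue in this way. The sum of $m_\ell(w^\varsigma)$ over the permutations respecting the ordering equals $\eta(s_0)\mathrm E\,\theta[T]$ times the probability that all $b$ indices are removed.

On that event, each $s\in D$ is drawn during the $\sum_i(\ell_i+1)\le n$ steps. Until its first draw, no table has value $s$, because $s$ is not a target of $T$. Given $\beta$ and the past, it is therefore drawn with probability at most $\beta(s)$. A union bound over the times of the first draws bounds the probability of the event, given $\beta$, by $n^{|D|}\prod_{s\in D}\beta(s)$. Integrate over $\beta$ and sum over the orderings. ∎

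**Lemma 8.** *Suppose that $1\le b<t\le\delta n$. Uniformly over words $w_i$ of length $|I_i|$ and $\gamma_i\in\Gamma_i$,*

$$
m(w_0\gamma_1w_1\cdots\gamma_bw_b)\gtrsim\Psi(w)\prod_{i=1}^b\theta_\star[N(\gamma_i)].
$$

*Proof.* The transition counts of the path are $N=T+U^1+U^2+U^3$. Here $U^1$ counts the jumps $0\to s_i$, $U^2$ counts the returns $e_{i-1}\to z$, and $U^3=\sum_iN(\gamma_i)$. Note that $|T|+b=t-1$. Let $r=\#\{s:n_s>0\}\le b$.

We add the three arrays in turn, using Lemma 5(a), (2) and $u^2\le4^u$. Adding $U^1$ multiplies the conditional moment by at least

$$
r!\,\frac{\prod_sn_s!}{b!}\,2^{-(A+t)}(c/4)^b\prod_{s:\,n_s>0}\beta(s).
$$

The factor $r!$ is where $\sigma>0$ is used. Adding $U^2$ multiplies it by at least

$$
2^{-(Ab+t+b)}(c/4)^b\beta(z)^b.
$$

The multinomial theorem gives $\prod_sU^3(x,s)!/U^3_x!\ge\prod_s\theta_\star(x,s)^{U^3(x,s)}$. Since $U^3$ is supported on $F\times F$, adding it multiplies the moment by at least

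$$
\theta_\star[U^3]\;\delta^{A|F|+2t}(1-\delta)^n\,(c/n^2)^{|F|^2}\prod_{s\in F}\beta(s)^{|F|}.
$$

With $Q(\beta)=\mathrm E(\theta[T]\mid\beta)\prod_{s\in D}\beta(s)$, we obtain

$$
\mathrm E\,\theta[N]\gtrsim r!\,\frac{\prod_sn_s!}{b!}\,\theta_\star[U^3]\;\mathrm E\Big(Q(\beta)\prod_{s\notin D:\,n_s>0}\beta(s)\cdot\beta(z)^b\cdot\prod_{s\in F}\beta(s)^{|F|}\Big).
$$

By Lemma 5(b), each monomial of $Q$ contains every $\beta(s)$ with $n_s>0$. Apply Lemma 5(c) to each monomial, one extra factor at a time.

- The first $r-|D|$ factors are already present in the monomial, and the degree stays below $t$. Each contributes at least $(1-\sigma_0)/(A+t)\ge(1-\sigma_0)/n$. This is where the hierarchy is used.
- The factor $\beta(z)^b$ contributes at least $c_z^b\binom{A+t+b}{b}^{-1}\gtrsim1$, where $c_z=\min(\alpha_0\beta_0(z),1-\sigma_0)$.
- The last $|F|^2$ factors contribute at least a fixed negative power of $n$.

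Thus $\eta(s_0)\mathrm E\,\theta[N]\gtrsim(r!/n^r)\,\Psi(w)\,\theta_\star[U^3]$. Finally, $r!/n^r\ge\delta^re^{-\delta n}\gtrsim1$. ∎

**Verification of (M).** Set

$$
\Phi=\sum_w\Psi(w)\prod_{k\in B}g(w(k),Y_k),
$$

where $w_i$ ranges over words of length $|I_i|$. Multiply the inequality of Lemma 8 by the emission densities and sum over $w$ and $\gamma$. By (3) and (4),

$$
p(Y_{1:n})\gtrsim\Phi\,q_n(Y_S)\quad\text{almost surely.}\tag{5}
$$

Let $O_i$ be the block of observations on $I_i$. The quantity

$$
p_B(Y_B)=\sum_wm_\ell(w)\prod_{k\in B}g(w(k),Y_k)
$$

is a function of $\ell$ and $(O_0,\dots,O_b)$. By Lemma 7, its average over all permutations of $O_1,\dots,O_b$ is at most $\Phi$. Its average over the permutations fixing $O_b$ is then at most $b\Phi$. The value of $\Phi$ is unchanged by these permutations.

Permuting the true hidden blocks on $I_1,\dots,I_{b-1}$ preserves $X_0$, $\ell$ and all transition counts. Given $b$ and $\ell$, the law of $(O_0,\dots,O_b)$ is therefore invariant under permutations of $O_1,\dots,O_{b-1}$. It follows that

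$$
\mathbb E\big[1_{\{b\ge1\}}\,p_B(Y_B)/\Phi\big]\le n.
$$

So $p_B(Y_B)\le n^3\Phi$ eventually, almost surely. Together with (5), this gives $p(Y_{1:n})\gtrsim p_B(Y_B)q_n(Y_S)$. Since $\delta\log(1/\delta)\to0$ as $\delta\to0$, condition (M) holds. ∎

### 5.4. Proof of Theorem 3

Throughout, $\eta=\delta_0$. We build the chain by infinitely many finite extensions, each of which misleads the posterior on its own time scale. Constructions over successive scales go back to [8–10].

Let $P$ be an irreducible stochastic matrix on a finite set $F\ni0$, and let $\kappa,\delta\in(0,1)$. A *$\delta$-extension* of $P$ is an irreducible stochastic matrix $P'$ on $F\cup C$, where $C$ is a finite set of new letters, such that:

- the rows in $F\setminus\{0\}$ are unchanged, and $P'(0,y)=(1-P'(0,C))P(0,y)$ for $y\in F$;
- the chain leaves $C$ only through a jump to $0$;
- the expected time spent in $C$ during an excursion from $0$ is at most $\delta$.

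In particular, $P'(0,C)\le\delta$.

A *score* is a function $h:\mathbb N\times C\to[0,1]$ such that each $h(\cdot,y)$ is nonzero and supported on finitely many even states. Given a word $y_{1:n}$ over $F\cup C$, call functions $\phi_1,\dots,\phi_n:\mathbb N\to[0,1]$ *admissible* if $\phi_k=h(\cdot,y_k)$ when $y_k\in C$, and $\phi_k\ge\kappa$ on the even states otherwise. The word is *misleading* if, for all admissible functions, the measure

$$
\lambda(d\theta)\sum_{x_{0:n}:\,x_0=0}\ \prod_{k=1}^n\theta(x_{k-1},x_k)\,\phi_k(x_k)\tag{6}
$$

puts at most a fraction $\delta$ of its mass on $\Theta_0$.

**Proposition 9.** *Suppose that the prior is flat or that $\sigma=0$. For all $P,\kappa,\delta$ there are a $\delta$-extension $P'$, a score $h$ and a finite set $\mathcal W$ of misleading words with the following property. With probability at least $1-\delta$, the $P'$-chain started at $0$ satisfies $X_{1:n}\in\mathcal W$ for some $n$. In the flat case, the mean time to reach $0$ from any letter of $C$ is at most $4$.*

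*Proof for a flat prior.* Take $C=\{\mathsf a,\mathsf b,\mathsf c_1,\dots,\mathsf c_L\}$ and $P'(0,\mathsf b)=\delta/4$. The moves $\mathsf b\to\mathsf a\to\mathsf c_1$ and $\mathsf c_L\to0$ are deterministic. For $i<L$, the chain moves from $\mathsf c_i$ to $\mathsf c_{i+1}$ or to $0$, each with probability $1/2$. The mean time spent in $C$ per visit is at most $4$.

**Step 1: the words.** Let $t_0=0$, let $t_j$ be the time of the $j$th $\mathsf a$, and put $\ell_j=t_j-t_{j-1}-1\ge1$. Define

$$
W^\circ=\sum_{j=1}^K\ell_j1_{\{\ell_j>L\}}.
$$

The $\ell_j$, $j\ge2$, are i.i.d. with exponential tails, uniformly in $L$. We can therefore choose $L$, then $K$, then $\bar n$, so that with probability at least $1-\delta$,

$$
\frac{\alpha+1+2W^\circ}{K}\le\frac\delta8,\qquad \mathsf c_L\text{ occurs before }t_K,\qquad t_K\le\bar n.\tag{7}
$$

Let $\mathcal W$ consist of the possible words $X_{1:t_K}$ satisfying (7).

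Put $s_0=0$. Let $s_1,\dots,s_L$ be distinct positive even states and let $u\in(0,1)$, all to be chosen below. The nonzero scores are

$$
h(0,\mathsf a)=1,\qquad h(s_i,\mathsf c_i)=1\quad(1\le i\le L),\qquad h(s_i,\mathsf b)=u^{L-i}\quad(0\le i\le L).
$$

**Step 2: the dominant explanations.** Fix a word in $\mathcal W$. Decompose the mass of (6) according to the path and its seating in the restaurants. Every configuration of positive weight contains the route $0\to s_1\to\dots\to s_L$. Call it *thrifty* if each $s_i$, $i\ge1$, is the value of exactly one table. A thrifty path enters $s_i$ only from $s_{i-1}$.

Let $\beta_*=\prod_{i=1}^L\beta_0(s_i)$. By a union bound over the times at which tables are opened, the thrifty configurations have prior probability at most $\bar n^L\beta_*$. The other configurations of positive weight have prior probability at most $\bar n^{L+1}\beta_*\sum_{i\ge1}\beta_0(s_i)$.

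For a thrifty path, write $x_{t_j-1}=s_{H_j}$. Since $x_{t_{j-1}}=0$, we have $H_j\le\ell_j$. Put $W=\sum_j(\ell_j-H_j)$. The scores at the letters $\mathsf b$ multiply to $u^{KL-\sum_j\ell_j+W}$.

Compare with the path that climbs $s_1,\dots,s_{\min(\ell_j,L)}$ immediately after each $t_{j-1}$ and is at $0$ at all other times. Seat it with one table per distinct transition. This configuration has positive weight, is thrifty, and has $W=W^\circ$. Its prior probability is at least $c'\beta_*$, where $c'>0$ depends only on the prior and on $\bar n$. It uses only even states.

Consequently, the configurations that are not thrifty or have $W>W^\circ$ carry a fraction of the mass of (6) of at most

$$
\frac{1}{c'\kappa^{\bar n}}\Big(\bar n^Lu+\bar n^{L+1}u^{-KL}\sum_{i=1}^L\beta_0(s_i)\Big).
$$

Choose $u$ small, and then the $s_i$ large, so that this is at most $\delta/2$.

**Step 3: row $0$.** A remaining configuration has $N_0\ge K$ departures from $0$. Among those in $[t_{j-1},t_j)$, the number not going to $s_1$ is at most $\ell_j-H_j$ if $H_j\ge1$, and at most $\ell_j+1\le2\ell_j$ if $H_j=0$. The single table with value $s_1$ therefore has size at least $N_0-2W^\circ$. By the restaurant rule and (7), the conditional mean of $\theta(0,0)$ is at most

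$$
1-\frac{N_0-2W^\circ-\sigma}{\alpha+N_0}\le\frac\delta8.
$$

By Markov's inequality, $\Theta_0$ has conditional probability at most $\delta/2$. Hence the word is misleading. ∎

*Proof for a hierarchical prior with $\sigma=0$.* For a large integer $L$, take $C=\{\mathsf a\}\cup\{\mathsf b_i,\mathsf b_i':1\le i\le L^3\}$. The moves $\mathsf b_i\to\mathsf b_i'\to0$ are deterministic, and

$$
P'(0,\mathsf b_i)=\frac{\delta}{4L^3},\qquad P'(0,\mathsf a)=\frac{\delta}{2L},\qquad P'(\mathsf a,0)=1-P'(\mathsf a,\mathsf a)=\frac1L.
$$

This is a $\delta$-extension. The nonzero scores are $h(0,\mathsf a)=h(2i,\mathsf b_i)=h(2i,\mathsf b_i')=1$.

**Step 1: the words.** Let $n$ be the last time of the first run of $\mathsf a$'s, and let $n_{\mathsf a}$ be the length of this run. Let $t_1<\dots<t_K$ be the earlier times at which some $\mathsf b_i$ occurs. Put $t_0=0$, and let $t_{K+1}$ be the time of the first $\mathsf a$. Call $[t_{j-1},t_j)$ *long* if its length exceeds $H$ or if $j=K+1$.

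We claim that there are $\epsilon_1>0$ and $H\in\mathbb N$ such that, with $\epsilon_2=\delta\epsilon_1^2/32$, the following hold with probability at least $1-\delta/2$ for all large $L$:

- $\epsilon_1L\le n_{\mathsf a}\le n\le L/\epsilon_1$;
- $K\ge1$, and the letters at times $t_1,\dots,t_K$ are distinct;
- the long intervals have total length at most $\epsilon_2n$.

The first point fixes $\epsilon_1$, since $n/L$ has bounded mean and $n_{\mathsf a}/L$ converges to an exponential law. For the second, the probability of $K=0$ and that of a repetition among $L/\epsilon_1$ draws from $L^3$ letters both tend to zero. For the third, the interval lengths have exponential tails, uniformly in $L$. Among the first $L/\epsilon_1$ intervals, those longer than $H$ thus have expected total length at most $L$ times a quantity that vanishes as $H\to\infty$. The last interval adds at most $H$ more.

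Fix such a word. A path is *feasible* if all its scores are positive. Let $s_j$ be the state it must occupy at times $t_j$ and $t_j+1$. Put $\Lambda=\{s_1,\dots,s_K\}$ and $\beta_*=\mathrm E\prod_{s\in\Lambda}\beta(s)^2$.

**Step 2: a cheap explanation.** Consider the path that jumps to $s_1$ at time $1$, stays at each $s_j$ until time $t_j+1$, and then jumps to $s_{j+1}$. After $s_K$ it goes to $0$ and stays there. Each visited row uses one loop and one other transition, the latter only once. Apply Lemma 5(a) with $T=0$, and Lemma 5(c) to the resulting factor $\beta(0)^2$. The total mass of (6) is then at least

$$
(c'\kappa)^n\beta_*,\tag{8}
$$

where $c'\in(0,1)$ depends only on the prior.

**Step 3: frequent returns are expensive.** Let $V_r$ be the set of states reachable from $0$ in at most $r$ steps along transitions used by the path. Call the path *wide* if $|V_H|\ge\epsilon_2n/H$.

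Define $R$ by $e^{-R}=c'\kappa/(4e^3)$, and set $a_H=\epsilon_2/H$. For $r=H,\dots,1$, choose an integer $Q_r$ with $(\alpha/Q_r)^{a_r/2}\le e^{-R}$, and put $a_{r-1}=a_r/(2Q_r+2)$. These constants do not depend on $L$, so we may assume $n>1/a_0$.

A wide path has an index $r$ with $|V_{r-1}|<a_{r-1}n$ and $|V_r|\ge a_rn$. The restaurants of $V_{r-1}$ contain at least $|V_r|-|V_{r-1}|$ tables. At most $Q_r|V_{r-1}|$ of these are opened by one of the first $Q_r$ draws in their restaurant. So at least $a_rn/2$ steps open a table in a restaurant that already holds at least $Q_r$ draws. Since $\sigma=0$, each such *late* opening has conditional probability at most $\alpha/Q_r$.

Let $E_\Lambda$ be the event that the path is wide and uses the loop $s\to s$ for every $s\in\Lambda$. We take a union bound over:

- the index $r$, with $H$ choices;
- the set of late openings, with at most $2^n$ choices;
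- the time of the first visit to each $s\in\Lambda$, with at most $n^K$ choices;
- the set of times at which these $K$ loops are first used, with at most $2^n$ choices.

The last two items give $2K$ distinct steps. At each of them a table is opened whose value is determined by the choices and the past; for a loop, it is the current state. Each $s\in\Lambda$ is such a value exactly twice. Given $\beta$, the product of the successive conditional bounds is thus at most $e^{-Rn}\prod_{s\in\Lambda}\beta(s)^2$ on the event considered.

This bounds the probability of that event. Indeed, the indicator that all steps so far agree with the choices, divided by the running product of the bounds, is a supermartingale. Therefore

$$
m(E_\Lambda)\le H\,4^n\,n^K\,e^{-Rn}\beta_*.
$$

Condition on all of the word except the order of $s_1,\dots,s_K$. This order is uniform, and a path is feasible for at most one order. Since $n^K/K!\le e^n$, the expected prior mass of the feasible wide paths is at most

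$$
m(E_\Lambda)/K!\le He^{-2n}(c'\kappa)^n\beta_*.
$$

By (8), except with conditional probability $He^{-n}$, the wide paths carry at most a fraction $e^{-n}$ of (6), for all admissible functions. Let $\mathcal W$ consist of the words of Step 1 with this property. For large $L$ it has probability at least $1-\delta$.

**Step 4: row $0$.** If a feasible path visits $0$ in an interval $[t_{j-1},t_j)$ that is not long, then $s_j\in V_H$. A feasible path that is not wide therefore visits $0$ at most $H|V_H|+\epsilon_2n\le2\epsilon_2n$ times before $t_{K+1}$. It then stays at $0$ for $n_{\mathsf a}\ge\epsilon_1^2n$ steps. Given such a path, the mean of $1-\theta(0,0)$ is at most

$$
\frac{\alpha+2\epsilon_2n}{\epsilon_1^2n-1}\le\frac\delta8
$$

for large $L$. Hence $\Theta_0$ receives a fraction at most $\delta/2+e^{-n}\le\delta$ of (6). ∎

*Proof of Theorem 3.* We construct finite sets $F_j\uparrow\mathbb N$, positive stochastic matrices $P_j$ on $F_j$, and the off-diagonal entries of the columns $g(\cdot,y)$ for $y\in F_j$. The diagonal of $g$ is filled in at the end.

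**Step 1: the induction.** Let $\omega(x)=1$ for even $x$ and $\omega(x)=1/x$ for odd $x$. Start with $F_0=\{0,1\}$, $P_0\equiv1/2$, $n_0=1$, and $g(x,y)=\varepsilon\omega(x)/4$ for $y\in F_0$ and $x\ne y$. Every column we construct will be bounded away from zero on the even states and will tend to zero along the odd ones.

At stage $j\ge1$, set $\delta_j=\varepsilon4^{-j}/n_{j-1}$. Choose $\kappa\in(0,1/2]$ below all the entries already defined in even rows. Apply Proposition 9 to $(P_{j-1},\kappa,\delta_j)$, obtaining $P',C,h,\mathcal W$. Let $n_j\ge n_{j-1}$ bound the lengths of the words in $\mathcal W$.

For each word in $\mathcal W$, some path through even states has positive scores. The total mass of (6) is thus at least some $\zeta>0$, uniformly over these words and all admissible functions.

Let $y_j=\min(\mathbb N\setminus F_{j-1})$ and $r=\delta_j/(2n_j(|C|+1))$. Identify the letters of $C$ with distinct odd integers outside $F_{j-1}\cup\{y_j\}$. Take these integers so large, and $r'\in(0,r]$ so small, that

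$$
\max_{x\in C}\sum_{y\in F_{j-1}}g(x,y)\le\frac{\delta_j}{n_j},\qquad
m\{x_{0:n_j}\text{ visits }C\}+n_jr'\le\delta_j\,r^{n_j}\zeta.\tag{9}
$$

Put $F_j=F_{j-1}\cup C\cup\{y_j\}$ and $h(\cdot,y_j)=0$, and define

$$
g(x,y)=r\,h(x,y)+r'\omega(x),\qquad y\in F_j\setminus F_{j-1},\ x\ne y.
$$

In each row the new entries sum to at most $\delta_j/n_j$.

Extend $P'$ to $F_j$ by the deterministic move $y_j\to0$. Obtain $P_j$ by mixing every row with the uniform law on $F_j$. Choose the mixing weight positive, at most $\delta_j/n_j$, and so small that the mean time to reach or return to $0$ from any state grows by at most $\delta_j$.

**Step 2: the limit.** The off-diagonal entries of $g$ are positive and have row sums less than $\varepsilon$. Completing the diagonal gives a positive stochastic matrix with $g(x,x)\ge1-\varepsilon$. It satisfies (H2) by Section 3.1.

At stage $j$, each existing row is mixed with another law with weight at most $2\delta_j$, and $\sum_j2\delta_j<1/3$. The rows therefore converge in total variation to those of a positive stochastic matrix $\theta_\star$. Moreover $|\theta_\star(0,0)-1/2|\le1/6$, so $\theta_\star\in\Theta_0$.

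Mean times to reach or return to $0$ grow by at most $2\delta_j$ at stage $j$. By Fatou's lemma, $\theta_\star$ is positive recurrent. In the flat case these times are at most $5$ from every state. The chain is aperiodic, so it is then uniformly ergodic [15, Theorem 16.0.2].

**Step 3: inconsistency.** First let $\eta_\star=\delta_0$, and fix a stage $j$. The rows of $P'$ are within $4^{-j}/n_j$ of those of $\theta_\star$ in total variation. The off-diagonal entries of $g$ defined at stages $i\ge j$ have row sums at most $4^{-j}/n_j$. By Proposition 9 and (9), the following holds with probability at least $1-4^{1-j}$. For some $n\le n_j$ we have $X_{1:n}\in\mathcal W$ and, for all $k\le n$,

$$
Y_k=X_k\ \text{ if }X_k\in C,\qquad Y_k\in F_{j-1}\ \text{ if }X_k\in F_{j-1}.
$$

On this event, take $\phi_k=h(\cdot,Y_k)$ when $Y_k\in C$, and $\phi_k=g(\cdot,Y_k)$ otherwise. These functions are admissible. Let $a\le n_j$ be the number of observations in $C$. For $x\notin C$ and $y\in C$ we have $|g(x,y)-rh(x,y)|\le r'$. By (9), the unnormalized posterior differs from $r^a$ times the measure (6) by at most $\delta_jr^a\zeta$ in total variation norm. Consequently,

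$$
\lambda\langle Y_{1:n}\rangle(\Theta_0)\le\frac{2\delta_j}{1-\delta_j}.
$$

Borel–Cantelli gives $\inf_n\lambda\langle Y_{1:n}\rangle(\Theta_0)=0$ almost surely. Each term is positive, since $g>0$ and $\lambda(\Theta_0)>0$ by Lemma 6. The lower limit is therefore zero.

Finally, $\theta_\star$ has positive entries, so the laws of $(Y_k)_{k\ge1}$ under different initial distributions are equivalent, as in [7]. The conclusion thus holds for every $\eta_\star$. ∎

## 6. Conclusion

Consistency at every positive recurrent matrix does not pass from complete to partial observations, even when the noise is known, invertible and weak. It can nevertheless be achieved by a single prior that does not depend on the noise. Within the Dirichlet and Pitman–Yor family, this requires both a random base measure and a positive discount, and the two together suffice.

The results have definite limits. The noise in Theorem 3 is built for the given prior, and we do not claim inconsistency under a specified noise such as the Gaussian one. Our concentration parameters are fixed, and the effect of hyperpriors remains open. The emission kernel is known, whereas the infinite hidden Markov models of [3, 22] also estimate it. Unknown emissions may bring further inconsistencies, as unknown location parameters do for i.i.d. data [5].

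## Appendix A. Identifiability of pairs

**Lemma 10.** *Assume (H2), and let $\rho,\rho_1,\rho_2,\dots$ be probabilities on $\mathbb N^2$. If $\rho_j(Gf\otimes Gf')\to\rho(Gf\otimes Gf')$ for all $f,f'\in\mathcal H\cup\{1\}$, then $\rho_j\to\rho$.*

*Proof.* Taking $f=1$ or $f'=1$ shows that both marginals converge, so $(\rho_j)$ is tight. Let $\rho'$ be a limit point and put $\chi=\rho'-\rho$.

A finite signed measure $\xi$ on $\mathbb N$ with $\xi Gf=0$ for all $f\in\mathcal H\cup\{1\}$ must vanish. Otherwise its normalized positive and negative parts would contradict (H2). Apply this first to $\xi(x)=\sum_s\chi(x,s)Gf'(s)$ for each $f'$, and then to $\xi=\chi(x,\cdot)$ for each $x$. We obtain $\chi=0$. ∎
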